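\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\definedas}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{A Simpler Proof of Guaranteed Coverage for a Confidence Interval for the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the confidence bound of Gaffke, and of Learned-Miller and Thomas, has guaranteed coverage at every sample size and confidence level. This was first proved by Vlassis and Thomas, who showed that a product of two-point distributions is dominated, in a suitable sense, by distributions supported on chains. We choose different distributions on the chains, and find that the product is \emph{exactly} a mixture of them. The domination argument is then no longer needed. The observations must be independent and bounded above, but need not be identically distributed or bounded below.
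\end{abstract}

\section{Introduction}

How large can the mean of a bounded random variable plausibly be, given only a few samples? \citet{LMT} answered with a high-confidence upper bound that is equivalent to an earlier test of \citet{Gaffke}. In their experiments it is about as tight as the bound from Student's $t$-statistic. Their central claim, which they stated as a conjecture, is that the bound attains its nominal confidence level for every distribution on $[0,1]$. \citet{VT} proved this claim, and their theorem has since been applied both in statistics and in probability. It is therefore useful to have a proof that can be checked in one sitting.

In this paper we give such a proof. We keep the outline of Vlassis and Thomas: reduce to two-point distributions, then insert the variables one at a time into a chain of outcomes. The hard part of their argument is to show that each insertion moves probability in a favorable direction. We change the distribution placed on a chain so that an insertion moves no probability at all. Section~\ref{sec:related} compares the two proofs.

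\subsection{Problem Statement}

Let $X_1,\dotsc,X_n$ be independent samples from a distribution on $[0,1]$ with mean $\mu$. An upper bound computed from them has \emph{guaranteed coverage} if it is at least $\mu$ with probability at least $1-\alpha$, whatever the distribution, the sample size $n$, and the requested level $1-\alpha$. We wish to prove this for the bound $m_\alpha$ defined in the next section. The proof consists of:
\begin{itemize}
\item one identity and one inequality for sums of exponential random variables (Section~\ref{sec:tail});
\item a family of \emph{chain distributions} under which coverage is immediate (Section~\ref{sec:chains});
\item a proof that independent mean-zero variables are distributed as a mixture of chain distributions (Section~\ref{sec:mixture}).
\end{itemize}
We use two textbook facts without proof. The first is that the $n+1$ spacings of $n$ independent uniform points in $[0,1]$ are jointly distributed as $E_i/(E_1+\dots+E_{n+1})$, $1\le i\le n+1$ \citep[Chapter V]{Devroye}. Here and below, $E_1,E_2,\dotsc$ are independent exponential variables with mean one. The second is that a convolution of log-concave densities is log-concave \citep{Prekopa}.

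\section{The Bound and Its Coverage}

Let $\z=(z_1,\dotsc,z_n)$ be a sample $\x$ sorted in increasing order, and set $z_{n+1}\definedas1$. Let $\U=(U_1,\dotsc,U_n)$ be the order statistics of $n$ independent uniform variables on $[0,1]$, with $U_0\definedas0$ and $U_{n+1}\definedas1$. Following \citet{LMT}, define the \emph{induced mean}
\begin{equation}\label{eq:induced}
m(\z,\U)\definedas 1-\sum_{i=1}^nU_i(z_{i+1}-z_i)=\sum_{i=1}^{n+1}z_i(U_i-U_{i-1}).
\end{equation}
The bound is its $(1-\alpha)$-quantile, with $\z$ held fixed:
\[
m_\alpha(\z)\definedas\inf\big\{t\in\mathbb R:\Pr(m(\z,\U)\le t)\ge1-\alpha\big\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{theorem}\label{thm:main}
Let $X_1,\dotsc,X_n$ be independent random variables with $X_i\le1$ almost surely and $\E[X_i]\ge\mu$, where $\mu\in\mathbb R$. Let $\Z$ be their order statistics. Then for every $\alpha\in[0,1]$,
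\[
\Pr\big(m_\alpha(\Z)\ge\mu\big)\ge1-\alpha.
\]
\end{theorem}
\end{minipage}}
\end{center}

This contains Conjecture~1 of \citet{LMT}, as well as the extension to $(-\infty,1]$ that they proposed. Applying it to $1-X_i$ gives the corresponding lower bound for nonnegative variables.

\section{Understanding When the Bound Fails}\label{sec:tail}

In this section we express failure of the bound through a tail probability, $L$, and establish the two properties of $L$ that we need.

\subsection{The Tail Probability, $L(\y)$}

For a nonempty list $\y=(y_1,\dotsc,y_r)$ of real numbers, let
\[
S_\y\definedas\sum_{i=1}^ry_iE_i,\qquad L(\y)\definedas\Pr(S_\y\ge0).
\]
We write $(\y,w)$ for $\y$ with $w$ appended. The function $L$ is nondecreasing in each entry, and is unaffected by reordering the list or appending zeros.

By \eqref{eq:induced} and the representation of uniform spacings,
\[
\Pr\big(m(\z,\U)\ge\mu\big)=L(x_1-\mu,\dotsc,x_n-\mu,1-\mu).
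\]
If $m_\alpha(\z)<\mu$, then $\Pr(m(\z,\U)\le t)\ge1-\alpha$ for some $t<\mu$. Hence
\begin{equation}\label{eq:failure}
m_\alpha(\z)<\mu\quad\Longrightarrow\quad L(x_1-\mu,\dotsc,x_n-\mu,1-\mu)\le\alpha.
\end{equation}

\subsection{The Density at Zero, $f(\y)$}

Suppose that the entries of $\y$ are nonzero. The density $g_\y$ of $S_\y$ is a convolution of scaled, possibly reflected, exponential densities, so it is bounded and log-concave. When $\y$ has at least two entries, $g_\y$ is continuous, and we write $f(\y)\definedas g_\y(0)$. This number is positive if $\y$ has entries of both signs, and zero otherwise.

\begin{lemma}\label{lem:f}
Let $\y$ be a nonempty list of nonzero numbers. For all nonzero $v$ and $w$,
\begin{equation}\label{eq:difference}
L(\y,w)-L(\y,v)=(w-v)f(\y,v,w)=wf(\y,w)-vf(\y,v).
\end{equation}
If $v<0<w$ and $a<0<b$, then also
\begin{equation}\label{eq:cross}
f(\y,v,a)\,f(\y,w,b)\le f(\y,w,a)\,f(\y,v,b).
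\end{equation}
\end{lemma}

\begin{proof}
Fix $s\ne0$. Adding $wE_1$ to $s$ changes its sign with probability $\exp(s/w)$ if $s/w<0$, and with probability zero otherwise. In both cases this is $|w|$ times the density of $s+wE_1$ at zero. A change of sign is upward if $w>0$ and downward if $w<0$. Integrating against $g_\y(s)\,ds$ therefore gives
\[
L(\y,w)=L(\y)+wf(\y,w).
\]
Subtracting the same formula for $v$ shows that the outer expressions in \eqref{eq:difference} agree. Applying it to the lists $(\y,v)$ and $(\y,w)$ gives
\[
L(\y,v)+wf(\y,v,w)=L(\y,v,w)=L(\y,w)+vf(\y,v,w),
\]
which is the first equality in \eqref{eq:difference}.

For \eqref{eq:cross}, let $h(s)=g_\y(-s)$ and $(V,W,A,B)=(vE_1,wE_2,aE_3,bE_4)$. The signs ensure that $V\le W$ and $A\le B$. So $W+A$ and $V+B$ lie between $V+A$ and $W+B$, and the two pairs have the same sum. Since $h$ is log-concave,
\[
h(V+A)\,h(W+B)\le h(W+A)\,h(V+B).
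\]
On each side the two factors are independent, and taking expectations gives \eqref{eq:cross}.
\end{proof}

\section{Chains and Chain Distributions}\label{sec:chains}

Fix numbers $a_i<0<b_i\le c$ for $i=1,\dotsc,n$. The pair $a_i,b_i$ will be the possible values of the $i$th centered observation, and $c$ will be $1-\mu$.

\subsection{Chains and Their Links}

A \emph{chain} is a sequence of vectors $\y_0,\dotsc,\y_n$ that leads from $(a_1,\dotsc,a_n)$ to $(b_1,\dotsc,b_n)$ by raising one coordinate $i$ from $a_i$ to $b_i$ at each step. The coordinates may be raised in any order.

For $1\le k\le n$, the \emph{link} $\e_k$ is the list of the $n-1$ coordinates on which $\y_{k-1}$ and $\y_k$ agree, together with \emph{both} values of the coordinate that is raised. We add the end links $\e_0\definedas(\y_0,-c)$ and $\e_{n+1}\definedas(\y_n,c)$. The order of the entries of a link is ignored. Thus, for each $k=0,\dotsc,n$,
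\begin{equation}\label{eq:links}
\e_k=(\y_k,v)\quad\text{and}\quad\e_{k+1}=(\y_k,w)\quad\text{for some }v<0<w\le c.
\end{equation}
It follows that $0=L(\e_0)\le L(\e_1)\le\dots\le L(\e_{n+1})=1$. The \emph{chain distribution} is the distribution that gives $\y_k$ the probability
\[
L(\e_{k+1})-L(\e_k),\qquad k=0,\dotsc,n.
\]

\subsection{The Failure Rate on a Chain}

If $\Y$ has a chain distribution, then for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:valid}
\Pr\big(L(\Y,c)\le\alpha\big)\le\alpha.
\end{equation}
To see this, let $k$ be the last index with $L(\y_k,c)\le\alpha$; if there is none, the probability is zero. The total probability of $\y_0,\dotsc,\y_k$ telescopes to $L(\e_{k+1})$, and \eqref{eq:links} gives $L(\e_{k+1})\le L(\y_k,c)\le\alpha$.

\section{Two-Point and General Distributions}\label{sec:mixture}

Inequality \eqref{eq:valid} is preserved when distributions of $\Y$ are mixed. In this section we use mixtures to pass from chains to independent two-point variables, and from these to arbitrary independent variables.

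\subsection{Two-Point Products Are Mixtures of Chains}

For $a<0<b$, let $\pi_{a,b}\definedas(b\,\delta_a-a\,\delta_b)/(b-a)$ be the mean-zero distribution on $\{a,b\}$, where $\delta_a$ is the point mass at $a$.

\begin{theorem}\label{thm:mixture}
The product $\pi_{a_1,b_1}\times\dots\times\pi_{a_n,b_n}$ is a mixture of chain distributions.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=1$, the only chain gives $a_1$ the probability $L(a_1,b_1)=b_1/(b_1-a_1)$, as required.

For the inductive step, take a chain $\y_0,\dotsc,\y_n$ with links $\e_0,\dotsc,\e_{n+1}$ and distribution $\nu$, and a new pair $a<0<b\le c$. It suffices to write $\nu\times\pi_{a,b}$ as a mixture of chain distributions. Let $p=-a/(b-a)$ and $q=b/(b-a)$ be the probabilities of $b$ and $a$, respectively. For $j=0,\dotsc,n$, raising the new coordinate at $\y_j$ produces the chain
\[
C_j:\quad(\y_0,a),\dotsc,(\y_j,a),\ (\y_j,b),\dotsc,(\y_n,b),
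\]
whose links are
\[
(\e_0,a),\dotsc,(\e_j,a),\ (\y_j,a,b),\ (\e_{j+1},b),\dotsc,(\e_{n+1},b).
\]

\emph{Choosing the weights.} By \eqref{eq:difference}, $pf(\e_k,a)+qf(\e_k,b)=f(\e_k,a,b)>0$. So we may define $\lambda_0,\dotsc,\lambda_{n+1}$ by
\[
\lambda_k\definedas\frac{pf(\e_k,a)}{f(\e_k,a,b)},\qquad 1-\lambda_k=\frac{qf(\e_k,b)}{f(\e_k,a,b)}.
\]
The list $(\e_0,a)$ is all negative and $(\e_{n+1},b)$ is all positive, so $\lambda_0=0$ and $\lambda_{n+1}=1$. By \eqref{eq:links} and \eqref{eq:cross}, $\lambda_k(1-\lambda_{k+1})\le\lambda_{k+1}(1-\lambda_k)$, that is, $\lambda_k\le\lambda_{k+1}$. We can therefore mix the distributions of $C_0,\dotsc,C_n$, giving $C_j$ the weight $\lambda_{j+1}-\lambda_j$.

\emph{Computing the mixture.} Fix $k\in\{0,\dotsc,n\}$ and let $M=L(\y_k,a,b)$. For $l\in\{k,k+1\}$, the link $\e_l$ has the form $(\y_k,t)$ with $t\neq0$, and
\begin{align}
\lambda_l\big[L(\e_l,b)-M\big]
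&\overset{\text{(a)}}{=}p\,(t-a)f(\e_l,a)
\overset{\text{(b)}}{=}p\big[L(\e_l)-L(\y_k,a)\big],\label{eq:high}\\
(1-\lambda_l)\big[L(\e_l,a)-M\big]
&\overset{\text{(a)}}{=}q\,(t-b)f(\e_l,b)
\overset{\text{(b)}}{=}q\big[L(\e_l)-L(\y_k,b)\big].\label{eq:low}
\end{align}
Step (a) holds because, by \eqref{eq:difference}, the brackets on the left equal $(t-a)f(\e_l,a,b)$ and $(t-b)f(\e_l,a,b)$. Step (b) is \eqref{eq:difference} again.

The point $(\y_k,b)$ lies on $C_k$ and on the chains $C_j$ with $j<k$, the latter having total weight $\lambda_k$. Its probability under the mixture is
\begin{align*}
&\lambda_k\big[L(\e_{k+1},b)-L(\e_k,b)\big]+(\lambda_{k+1}-\lambda_k)\big[L(\e_{k+1},b)-M\big]\\
&\qquad=\lambda_{k+1}\big[L(\e_{k+1},b)-M\big]-\lambda_k\big[L(\e_k,b)-M\big]\\
&\qquad=p\big[L(\e_{k+1})-L(\e_k)\big],
\end{align*}
by \eqref{eq:high}. The point $(\y_k,a)$ lies on $C_k$ and on the chains $C_j$ with $j>k$. Its probability is
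\begin{align*}
&(1-\lambda_{k+1})\big[L(\e_{k+1},a)-L(\e_k,a)\big]+(\lambda_{k+1}-\lambda_k)\big[M-L(\e_k,a)\big]\\
&\qquad=(1-\lambda_{k+1})\big[L(\e_{k+1},a)-M\big]-(1-\lambda_k)\big[L(\e_k,a)-M\big]\\
&\qquad=q\big[L(\e_{k+1})-L(\e_k)\big],
\end{align*}
by \eqref{eq:low}. These are the probabilities assigned by $\nu\times\pi_{a,b}$.
\end{proof}

For example, insert $(a,b)=(-2,3)$ into the one-step chain from $-1$ to $1$. Here $p=2/5$, $f(\e_1,a)=1/6$ and $f(\e_1,b)=1/8$, so $\lambda_1=8/17$. The last row below is $\pi_{-1,1}\times\pi_{-2,3}$.
\begin{center}
\begin{tabular}{l|cccc}
 & $(-1,-2)$ & $(1,-2)$ & $(-1,3)$ & $(1,3)$\\\hline
$C_0$, weight $8/17$ & $9/20$ & $0$ & $17/40$ & $1/8$\\
$C_1$, weight $9/17$ & $1/6$ & $17/30$ & $0$ & $4/15$\\\hline
mixture & $3/10$ & $3/10$ & $1/5$ & $1/5$
\end{tabular}
\end{center}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
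Let $c=1-\mu\ge0$ and $Y_i=X_i-\E[X_i]$. The $Y_i$ are independent, have mean zero, and satisfy $Y_i\le X_i-\mu\le c$ almost surely. We claim that $\Y=(Y_1,\dotsc,Y_n)$ satisfies \eqref{eq:valid}.

Let $\rho\ne\delta_0$ be a mean-zero distribution on $(-\infty,c]$, and put $\kappa=\int_{b>0}b\,\rho(db)=-\int_{a<0}a\,\rho(da)>0$. Since $(b-a)\pi_{a,b}=b\,\delta_a-a\,\delta_b$,
\begin{equation}\label{eq:twopoint}
\rho=\rho(\{0\})\,\delta_0+\int_{a<0}\int_{0<b\le c}\pi_{a,b}\;\frac{b-a}{\kappa}\,\rho(db)\,\rho(da).
\end{equation}
Comparing total masses shows that the mixing weights have total mass one. Hence the distribution of $\Y$ is a mixture of products in which every factor is either $\delta_0$ or some $\pi_{a,b}$ with $b\le c$.

Consider one such product. Its $\delta_0$ coordinates do not affect $L(\Y,c)$, so we delete them. If no coordinate remains, then $L(\Y,c)=1$ and \eqref{eq:valid} is trivial. Otherwise \eqref{eq:valid} follows from Theorem~\ref{thm:mixture}. Averaging over the products proves the claim.

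Finally, by \eqref{eq:failure} and the monotonicity of $L$,
\begin{align*}
\Pr\big(m_\alpha(\Z)<\mu\big)
&\le\Pr\big(L(X_1-\mu,\dotsc,X_n-\mu,c)\le\alpha\big)\\
&\le\Pr\big(L(\Y,c)\le\alpha\big)\le\alpha.\qedhere
\end{align*}
\end{proof}

The last two inequalities also give the theorem in the testing form proved by \citet{VT}. Let $W_1,\dotsc,W_n$ be independent and nonnegative with means at most one, and take $X_i=1-W_i$ and $\mu=0$. Then $K=L(1-W_1,\dotsc,1-W_n,1)$ is Gaffke's statistic, and we have shown that $\Pr(K\le\alpha)\le\alpha$.

\section{Related Work}\label{sec:related}

We first discuss earlier proofs of coverage, and then other work on this bound and its alternatives.

\subsection{Prior Proofs of Guaranteed Coverage}

\citet{Gaffke} introduced the statistic $K$ and conjectured that it is a valid $p$-value. \citet{LMT} proved coverage for identically distributed observations that take two values, one of which is $1$. The general result is due to \citet{VT}, whose proof is the only earlier one that we know.\footnote{Our account of the internal steps of their proof is from memory. None of our arguments relies on it.}

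Several ideas used above come from their proof: working with sums of exponentials, reducing to two-point distributions, placing telescoping probabilities on a chain, inserting a new variable at a random position, and using log-concavity to order the insertion probabilities. The decomposition \eqref{eq:twopoint} is the classical one from Skorokhod embedding \citep[Chapter 14]{Kallenberg}.

What is new here is the definition of the links, and the exact representation in Theorem~\ref{thm:mixture} that results from it. In our notation, Vlassis and Thomas give $\{\y_0,\dotsc,\y_k\}$ the probability $L(\y_k,c)$, the value of the statistic itself. We give it the probability $L(\y_k,b_i)$, where $i$ is the next coordinate to be raised. The two choices agree when every $b_i$ equals $c$. In general theirs leads to an inequality between expectations of monotone functions, which must be carried through the induction. Our choice removes three parts of their argument.
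\begin{itemize}
\item \emph{The domination step.} They measure how much probability an insertion transfers between outcomes, and prove a transfer inequality showing that it moves in the right direction. For us the transfer is zero, so neither this inequality nor monotone test functions appear.
\item \emph{The sorting of the variables.} Their transfer inequality requires the variables to be inserted in a particular order. Any order works in Theorem~\ref{thm:mixture}.
\item \emph{Likelihood-ratio comparisons.} Their analytic step compares exponential shifts of a log-concave density in the likelihood-ratio order. We only compare coefficients of opposite signs, for which $vE_1\le wE_2$ holds pointwise. This is why \eqref{eq:cross} follows directly from the definition of log-concavity.
\end{itemize}
In place of these we need only the bound $L(\y_k,b_i)\le L(\y_k,c)$, used once in the proof of \eqref{eq:valid}.

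\subsection{Other Results on the Bound and Its Alternatives}

\citet{LMT} also compared the tightness of $m_\alpha$ with that of the bounds of Anderson and Hoeffding; those comparisons are separate from the question of coverage. \citet{Ming} study the asymptotic efficiency of the interval, and \citet{Bissias} show that the bound is optimal among those that order samples in the same way. \citet{Fu} and \citet{NieWei} use the validity of $K$ to prove Feige's conjecture. These four papers take the theorem of Vlassis and Thomas as an input, and the proof above can serve in its place. \citet{ZhuDuchi} use duality to prove the validity of two different statistics, a nonparametric likelihood ratio and a generalized binomial $p$-value, under an assumption weaker than independence.

\end{document}
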